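\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\T}{\mathcal{T}}

\title{Copositivity criteria of fourth order symmetric sign tensors\\ in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider 4th order $n$-dimensional symmetric tensors with unit diagonal whose entries with a repeated index are $1$ or $-1$. If the entries with four distinct indices are at least $7/3$, such a tensor is copositive if and only if it avoids eight explicit sign patterns, each on at most three indices. Strict copositivity is characterized as well, and the constant $7/3$ is best possible for every $n\ge4$. For $n=3$ the bound is vacuous, so all 3-dimensional tensors with entries $\pm1$ are classified; earlier criteria covered special subfamilies. We also show that if the entries with four distinct indices are $\pm1$, then principal subtensors of bounded dimension do not decide copositivity. Sufficient conditions for general tensors and sharp quartic inequalities in $n$ variables follow.
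\end{abstract}

\section{Introduction}

Whether a quartic form is nonnegative on the nonnegative orthant is the question behind the vacuum stability of scalar potentials \cite{K} and behind several bounds for uniform hypergraphs \cite{CHQ}. Qi \cite{Q} formulated it for tensors as follows.

\begin{definition}
A 4th order $n$-dimensional symmetric tensor $\T=(t_{ijkl})$ is {\bf copositive} if $\T w^4=\sum_{i,j,k,l}t_{ijkl}w_iw_jw_kw_l\ge0$ for all $w\in\mathbb R^n_+$, and {\bf strictly copositive} if the inequality is strict for all such $w\ne0$.
\end{definition}

For matrices with entries $\pm1$, one forbidden pattern decides copositivity in every dimension.

\begin{theorem}[Baston \cite{B}]\label{baston}
A symmetric matrix with unit diagonal and entries $\pm1$ is copositive exactly when it has no $3\times3$ principal submatrix whose off-diagonal entries all equal $-1$.
\end{theorem}

Hoffman and Pereira \cite{HP} extended this to the entries $-1,0,1$. For 3-dimensional tensors with real entries, Qi, Song and Zhang \cite{QSZ} reduced copositivity to the solvability of polynomial systems. Song and Liu \cite{SL} sought a 4th order version of Theorem \ref{baston} in dimension $3$. Their main theorems treat strict copositivity of $\pm1$ tensors with all $t_{iiij}=1$ \cite[Theorem 3.4]{SL}, and copositivity of those with all $t_{iijj}=1$ \cite[Theorem 3.8]{SL}. Sheng and Song \cite{SS} treated strict copositivity when all $t_{iijj}=1$ and $t_{iiij}t_{ijjj}=-1$, again in dimension $3$. They also studied two families with zero entries, which lie outside our classification. To our knowledge, neither the whole 3-dimensional $\pm1$ case nor a criterion of this kind in higher dimension was known.

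We remove the side conditions of \cite{SL} and the restriction on the dimension. The main result, Theorem \ref{main}, characterizes copositivity and strict copositivity for every $n$, when the entries with a repeated index are $\pm1$ and the others are at least $7/3$. Its case $n=3$ is the complete $\pm1$ classification (Corollary \ref{three}), and corrects one case of \cite[Theorem 3.8]{SL}. Theorem \ref{sharp} shows that $7/3$ cannot be lowered. Theorem \ref{nonlocal} shows that no finite list of patterns works in all dimensions when every entry is $\pm1$. Applications are given in Theorems \ref{general} and \ref{ineq}.

As in \cite{SL}, we use the equivalence of copositivity and semi-positivity, due to Song and Qi \cite{SQ}. That is, we look for a nonnegative component of $\T w^3$, where $(\T w^3)_i=\sum_{j,k,l}t_{ijkl}w_jw_kw_l$. Choosing that component by the relative sizes of the coordinates also comes from \cite{SL}. The new point is that, in any dimension, one of the two largest coordinates always works.

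\section{Forbidden patterns and cubic inequalities}

\subsection{Patterns on two and three indices}

\begin{definition}
A {\bf sign tensor} is a 4th order symmetric tensor in which $t_{iiii}=1$ and every entry with exactly two or three distinct indices is $\pm1$. Its entries with four distinct indices, called {\bf free entries}, are real numbers. It is {\bf admissible} if there are no distinct indices for which all the positions in one row of the following table carry $-1$.
\end{definition}
\[
\begin{array}{c|l|c|r}
&\text{positions}&(w_i,w_j,w_k)&\text{bound}\\\hline
F_1& iiij,\ iijj&(1,1,0)&-4\\
F_2& iijk,\ iiij,\ iiik&(3,1,1)&-23\\
F_3& iijk,\ ijjk,\ iiij,\ ijjj&(2,2,1)&-15\\
F_4& iijk,\ ijjk,\ iiij,\ iikk&(7,3,3)&-83\\
F_5& iijk,\ ijjk,\ iijj,\ iiik&(2,2,1)&-15\\
F_6& iijk,\ ijjk,\ iijj,\ iikk&(6,5,3)&-32\\
F_7& iijk,\ ijjk,\ ijkk,\ iiij&(4,3,2)&-159\\
F_8& iijk,\ ijjk,\ ijkk,\ iijj&(1,1,1)&-3
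\end{array}
\]
A symbol such as $F_5(1,k,2)$ means row $F_5$ with $(i,j,k)$ replaced by $(1,k,2)$.

\begin{lemma}\label{nec}
A sign tensor whose principal subtensors of dimension at most $3$ are copositive is admissible.
\end{lemma}
\begin{proof}
Suppose a row occurs, and take its vector $w$, with all other coordinates zero. The value $\T w^4$ is largest when all unlisted entries on the support of $w$ equal $1$. It then equals the negative number in the last column. For example, $F_4$ gives $13^4-2(5292+2268+4116+2646)=-83$.
\end{proof}

The vectors used for $F_2$, $F_7$ and $F_8$ already appear in \cite{SL}.

\subsection{Three cubic inequalities}

Let $z=(z_k)_{k\in L}$ be a finite, possibly empty, family of positive numbers. Write $s$ for its sum, $p_j=\sum z_k^j$, and $e_j$ for its $j$th elementary symmetric function. For $R\subseteq L$, the symbols $p_j(R)$ and $e_j(R)$ refer to the subfamily $z_R$. We have $2e_2=s^2-p_2$ and $3e_3=\sum_{k<l}z_kz_l(s-z_k-z_l)$. Hence
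\begin{equation}\label{basic}
2e_2\ge s(s-y),\qquad 3e_3\ge(s-2y)e_2\qquad\text{if all }z_k\le y.
\end{equation}
Put $m_{kl}=z_kz_l\min\{z_k,z_l\}$, and for $A\subseteq L$ put
\[
X_A=20e_3+2\sum_{k\notin A}z_k^3+6\sum_{k<l,\ \{k,l\}\cap A\ne\emptyset}m_{kl}.
\]

\begin{lemma}\label{key}
For every $A\subseteq L$, \ $8se_2+X_A\ge\frac{32}{\sqrt3}\,e_2^{3/2}$.
\end{lemma}
\begin{proof}
Call the left side $Y$. We may assume $|L|\ge2$. Let $\zeta=z_{k_0}$ be a largest member, let $r=s-\zeta$, and let primes refer to the family without $k_0$.

{\it Case 1: $k_0\notin A$ or $p_2'\ge\zeta^2/2$.} We claim that $X_A\ge20e_3+2p_3$. If $k_0\notin A$, use $6m_{k_0k}\ge2z_k^3$ for each $k\in A$. Otherwise use
\[
6\sum_{k\ne k_0}m_{k_0k}=6\zeta p_2'\ge2\zeta^3+2\zeta p_2'\ge2p_3 .
\]
Now $3e_3=p_3-s^3+3se_2$, and $sp_3\ge(s^2-2e_2)^2$ by the Cauchy--Schwarz inequality. After scaling to $e_2=1$, this gives
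\[
Y\ge2s^3-\frac{20}3s+\frac{104}{3s}
=\frac{56}3+\frac2{3s}\Big(3(s^2-3)^2+8s^2-28s+25\Big)>\frac{56}3>\frac{32}{\sqrt3},
\]
because $28^2<4\cdot8\cdot25$.

{\it Case 2: $k_0\in A$ and $p_2'<\zeta^2/2$.} Any two of the other members have sum less than $\zeta$, so $3e_3'\ge(r-\zeta)e_2'$. Since $e_2=\zeta r+e_2'$ and $e_3=\zeta e_2'+e_3'$,
\[
Y\ge8(\zeta+r)(\zeta r+e_2')+20\zeta e_2'+\tfrac{20}3(r-\zeta)e_2'+6\zeta(r^2-2e_2').
\]
For fixed $\zeta$ and $r$, the right side is affine in $e_2'\in[0,r^2/2]$, while $(\zeta r+e_2')^{3/2}$ is convex. So it suffices to compare them at the endpoints. At $e_2'=0$ the right side is $\zeta r(8\zeta+14r)\ge2\sqrt{112}\,e_2^{3/2}$, which is enough. At $e_2'=r^2/2$ we have $2e_2=r(2\zeta+r)$, and the right side is
\[
e_2\Big(4(2\zeta+r)+\tfrac{32}3r\Big)\ge\tfrac{32}{\sqrt3}\,e_2^{3/2}
\]
by the AM--GM inequality.
\end{proof}

\begin{lemma}\label{psi}
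Let $x,y>0$, let all $z_k\le y$, and let $A\subseteq L$. Then
\[
\Psi_A(x,y;z):=(x+y-s)^3-6x^2(y-s)+(8y-12x)e_2+X_A>0.
\]
\end{lemma}
\begin{proof}
Scale to $x=1$. Put $\ell=1+y-s$ and $e_2=\frac34v^2$ with $v\ge0$. By Lemma \ref{key},
\[
\Psi_A=\ell^3-6\ell+6+(8\ell-20)e_2+8se_2+X_A\ \ge\ H(\ell):=\ell^3-6(1-v^2)\ell+6-15v^2+12v^3 .
\]
The number $H(0)$ is smallest at $v=5/6$, so $H(0)\ge91/36>0$.

Suppose $\ell\ge0$. If $v\ge1$, then $H(\ell)\ge H(0)$. If $v<1$, put $\lambda=\sqrt{2(1-v^2)}$. Then $H(\ell)\ge H(\lambda)=H(0)-2\lambda^3$. Using $\lambda\le\frac38\lambda^2+\frac23$, we obtain
\[
12H(\ell)\ge4-76v^2+144v^3-36v^4=(2-5v)^2(1+5v-3v^2)+v^2(11-41v+39v^2).
\]
This is positive on $[0,1]$, since $41^2<4\cdot11\cdot39$.

Suppose $\ell<0$. By \eqref{basic}, $\frac32v^2\ge(s-y)^2=(1-\ell)^2$, so $\ell\in[1-\frac54v,0]$. On this interval $H$ is concave. It is positive at $0$, and at the other endpoint
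\[
64H(1-\tfrac54v)=64+v(240-276v+163v^2)>0,
\]
since $276^2<4\cdot240\cdot163$.
\end{proof}

For $R\subseteq L$, put
\[
V_R(x)=-2xe_2+6xe_2(R)+\sum_{k\notin R}(3x^2z_k-3xz_k^2+z_k^3)+3\sum_{k\in R,\ l\notin R}m_{kl}.
\]

\begin{lemma}\label{phi}
Let $x,y>0$, let all $z_k\le\min\{x,y\}$, and let $R_1,R_2\subseteq L$. Then
\[
\Phi:=(x+y-s)^3+20e_3+V_{R_1}(x)+V_{R_2}(y)\ge0.
\]
Equality is possible only if $|L|=2$ and the four numbers $x,y,z_k$ are equal.
\end{lemma}
\begin{proof}
We may assume $L\ne\emptyset$ and $x\ge y$. Put $N=L\setminus R_1$, $\nu=p_1(N)$ and $\delta=x+y-s$. Since $p_2(N)\le x\nu$ and $2x-s\ge\delta$,
\begin{align*}
\partial_x\Phi&=3\delta^2-2e_2+6e_2(R_1)+6x\nu-3p_2(N)\\
&\ge3\delta^2-2\nu(s-\nu)-\nu^2+6x\nu-2p_2(N)\\
&\ge3\delta^2+2\nu(2x-s)+\nu^2\ \ge\ 2\delta^2+(\delta+\nu)^2.
\end{align*}
Likewise $\partial_y\Phi\ge2\delta^2$ when $x=y$. So $\Phi$ strictly decreases as we lower $x$ to $y$, and then lower both to $\max z_k$. We may therefore assume $x=y=z_{k_0}=1$ for some $k_0$.

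Now $\Phi$ is the mean over $R=R_1,R_2$ of $\Phi_R=(2-s)^3+20e_3+2V_R(1)$. Let primes refer to $L\setminus\{k_0\}$. Expanding, and using $z_k+z_l\le2$, we get
\begin{equation}\label{common}
(2-s)^3+20e_3-4e_2\ge1+\sum_{k\ne k_0}(-7z_k+3z_k^2-z_k^3)+16e_2'.
\end{equation}
We shall use the Bonferroni inequality $1-\sum u_k+\sum_{k<l}u_ku_l\ge\prod(1-u_k)\ge0$ for $u_k\in[0,1]$.

If $k_0\in R$, the remaining terms of $\Phi_R$ contribute at least $12z_k$ for each other $k\in R$, and at least $6z_k+2z_k^3$ for each $k\notin R$. Hence $\Phi_R\ge1-p_1'+16e_2'+2p_2'>0$.

If $k_0\notin R$, then \eqref{common} gives
\[
\Phi_R\ge3+\sum_{k\notin R,\ k\ne k_0}(-z_k-3z_k^2+z_k^3)+\sum_{k\in R}(-7z_k+8z_k^2)+16e_2'+12e_2(R).
\]
For $k\ne k_0$, put $u_k=z_k$ if $k\notin R$, and $u_k=\min\{1,\frac73z_k\}$ if $k\in R$. Each summand of the first sum is at least $-3u_k$, with equality only for $z_k=1$. Each summand of the second exceeds $-3u_k$. The total contribution of each pair $\{k,l\}$ exceeds $3u_ku_l$, because $16>7$ and $28>49/3$. Thus
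\[
\Phi_R\ge3\Big(1-\sum u_k+\sum_{k<l}u_ku_l\Big)\ge0.
\]
Equality requires exactly one index $k\ne k_0$, with $z_k=1$.
\end{proof}

\section{Copositivity of 4th order $n$-dimensional symmetric tensors}

\subsection{The components at the two largest coordinates}

Throughout this subsection, $\T$ is an admissible sign tensor of dimension $n\ge2$ whose free entries are at least $7/3$, and
\[
w=(x,y,z_3,\dots,z_n)^\top>0,\qquad z_k\le\min\{x,y\}\quad\text{for }k\in L=\{3,\dots,n\}.
\]
Put $x_1=x$, $x_2=y$, $h=x+y$, $g_i=(\T w^3)_i$ and $G=(g_1+g_2)/2$. We always take $\{i,j\}=\{1,2\}$. When an index $k\in L$ is fixed, we write $z=z_k$ and
\[
a_i=t_{iiik},\quad b_i=t_{iikk},\quad d_i=t_{ikkk},\quad c_1=t_{112k},\quad c_2=t_{122k},\quad c=t_{12kk}.
\]
Expanding $g_i$ and using the bound on the free entries gives
\begin{equation}\label{gi}
g_i\ge E_i+\sum_k\psi_{ik}+\sum_{k<l}\Big(z_kz_l(14x_j-6x_i-3z_k-3z_l)+\eta_{ikl}\Big)+14e_3,
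\end{equation}
where
\begin{align*}
E_i&=x_i^3+3t_{iiij}x_i^2x_j+3t_{1122}x_ix_j^2+t_{ijjj}x_j^3,\\
\psi_{ik}&=3z(a_ix_i^2+2c_ixy+c_jx_j^2)+3z^2(b_ix_i+cx_j)+d_iz^3,\\
\eta_{ikl}&=z_kz_l\big(6(t_{iikl}+1)x_i+3(t_{ikkl}+1)z_k+3(t_{ikll}+1)z_l\big)\ge0.
\end{align*}
The absence of $F_7$ and $F_8$ gives the first of the following bounds, and the absence of $F_2$ gives the second:
\begin{align}
\eta_{ikl}&\ge6m_{kl}&&\text{if one of }t_{iiik},t_{iikk},t_{ikkk}\text{ is }-1,\label{eta1}\\
\eta_{ikl}&\ge12x_iz_kz_l&&\text{if }t_{iiik}=t_{iiil}=-1.\label{eta2}
\end{align}
Averaging \eqref{gi} over $i$ and comparing with the expansion of $(h-s)^3$, we obtain
\begin{equation}\label{G}
\begin{aligned}
G\ge{}&(h-s)^3+\frac{E_1+E_2}2-h^3-2he_2+20e_3\\
&+\sum_k\Big(\frac32z_k(\alpha_1+\alpha_2+\beta)+\frac{d_1+d_2+2}2z_k^3\Big)+\frac12\sum_{k<l}(\eta_{1kl}+\eta_{2kl}).
\end{aligned}
\end{equation}
Here, for each $k$,
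\begin{align*}
\alpha_i&=(a_i+1)x_i^2+(b_i-1)x_iz,\\
\beta&=(c_1+1)x(x+2y)+(c_2+1)y(2x+y)+(c-1)hz.
\end{align*}
By $F_1$, $b_i=-1$ forces $a_i=d_i=1$. In particular $\alpha_i\ge0$.

Again by $F_1$, up to exchanging $1$ and $2$, the triple $(t_{1112},t_{1122},t_{1222})$ has four possible values. We treat them in turn.

\begin{theorem}\label{caseD}
If $(t_{1112},t_{1122},t_{1222})=(-1,1,-1)$, then $G\ge0$.
\end{theorem}
\begin{proof}
Add the two inequalities \eqref{gi}. We have $E_1+E_2=0$, and each pair contributes at least $z_kz_l(8h-6z_k-6z_l)\ge0$. It remains to consider
\[
\psi_{1k}+\psi_{2k}=6(c_1+c_2)xyz+3z\sum_{i=1}^2x_i\big((a_i+c_i)x_i+(b_i+c)z\big)+(d_1+d_2)z^3.
\]
We have $c_1+c_2\ge0$ by $F_3(1,2,k)$, and $a_i+c_i\ge0$ by $F_2(i,j,k)$. If $b_i=c=-1$, then $a_i=1$, and $c_i=1$ by $F_5(i,k,j)$. So both terms of the sum over $i$ are nonnegative. Finally, if $d_1=d_2=-1$, then $b_1=b_2=1$, and $c=1$ by $F_2(k,1,2)$. The whole expression is then at least $6hz^2-2z^3>0$.
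\end{proof}

\begin{theorem}\label{caseP}
If $(t_{1112},t_{1122},t_{1222})=(1,1,1)$, then $G\ge0$. Equality is possible only if $n=4$ and all coordinates of $w$ are equal.
\end{theorem}
\begin{proof}
Here $E_1=E_2=h^3$. Let $R_i=\{k:t_{iiik}=-1\}$. We claim that the $k$th summand of the first sum in \eqref{G} is at least
\[
\sum_{i:\ k\notin R_i}(3x_i^2z-3x_iz^2+z^3).
\]
If $c_1=c_2=c=-1$, then all $a_i,b_i,d_i$ equal $1$ by $F_7$ and $F_8$, and equality holds. Otherwise $\beta\ge0$, since $x_i(x_i+2x_j)\ge hz$. The quantity $\frac32z\alpha_i+\frac12(d_i+1)z^3$ is always nonnegative. It is at least $3x_i^2z$ if $a_i=b_i=1$, and it equals $3x_i^2z-3x_iz^2+z^3$ if $b_i=-1$. This proves the claim.

Apply \eqref{eta2} to pairs inside $R_i$, and \eqref{eta1} to pairs with exactly one index in $R_i$. Then \eqref{G} gives $G\ge\Phi$, and Lemma \ref{phi} applies.
\end{proof}

\begin{theorem}\label{caseB}
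If $(t_{1112},t_{1122},t_{1222})=(1,-1,1)$, then $G>0$.
\end{theorem}
\begin{proof}
For each $k$ we have two implications.
\begin{itemize}
\item[(a)] If $c_1=c_2=-1$, then $a_i=b_i=c=1$ for both $i$, by $F_5(i,j,k)$, $F_6(i,j,k)$ and $F_8$.
\item[(b)] If $c_i=c=-1$, then $a_i=b_i=1$, by $F_4(i,k,j)$ and $F_6(i,k,j)$.
\end{itemize}
By symmetry let $x\ge y$. We first show that $G$ is nondecreasing in $x$ for $x\ge\frac32y$. Differentiation gives
\[
\tfrac13\partial_xG=x^2+\sum_k\Big((a_1+c_1)xz_k+(c_1+c_2)yz_k+\frac{b_1+c}2z_k^2\Big)+\sum_{k<l}(t_{11kl}+t_{12kl})z_kz_l .
\]
Let $R=\{k:a_1=c_1=-1\}$ and $S=\{k:c_1=c_2=-1\}$. These sets are disjoint by (a). Put $\rho=p_1(R)$ and $\sigma=p_1(S)$.

By (a), (b) and $F_1$, the $k$th summand is $-2xz+z^2$ on $R$ and $-2yz+z^2$ on $S$. It is nonnegative elsewhere, because $b_1=c=-1$ forces $a_1=c_1=1$. Each pair coefficient is at least $4/3$, and it exceeds $2$ inside $R$ by $F_2$. Hence, for $x\ge\frac32y$,
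\[
\tfrac13\partial_xG\ge(x-\rho)^2-2y\sigma+\tfrac23\sigma^2+\tfrac43\rho\sigma
\ge(x-\rho)^2-\tfrac43(x-\rho)\sigma+\tfrac23\sigma^2\ge0 .
\]

So we may assume $y\le x\le\frac32y$. We check that $M:=\alpha_1+\alpha_2+\beta\ge h^2$ for every $k$, using $2z\le h$ and $x_i\le\frac35h$.
\begin{itemize}
\item If $c_1=c_2=-1$, then $M=2x^2+2y^2$ by (a).
\item If $c_1=c_2=1$, then $M\ge\beta\ge2h^2-2hz$.
\item If $c_i=-1$ and $c_j=c=1$, then $M\ge\beta=2h^2-2x_i^2$.
\item If $c_i=c=-1$ and $c_j=1$, then $\alpha_i=2x_i^2$ by (b), so $M\ge2h^2-2hz$.
\end{itemize}
Put $\mu=h/2$ and $A_i=\{k:t_{ikkk}=-1\}$. We have $\frac12(E_1+E_2)-h^3=-3xyh\ge-6\mu^3$. Thus \eqref{G} and \eqref{eta1} give
\[
G\ge(2\mu-s)^3-6\mu^3+6\mu^2s-4\mu e_2+\tfrac12(X_{A_1}+X_{A_2}).
\]
The right side is the mean of $\Psi_{A_1}(\mu,\mu;z_L)$ and $\Psi_{A_2}(\mu,\mu;z_L)$. It is positive by Lemma \ref{psi}.
\end{proof}

\begin{theorem}\label{caseA}
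If $(t_{1112},t_{1122},t_{1222})=(-1,1,1)$, then $g_1>0$.
\end{theorem}
\begin{proof}
No order between $x$ and $y$ is assumed.

{\it Step 1.} We show that an index $k$ with $b_1=c_1=-1$ can be deleted without increasing $g_1$. For such $k$ we have $a_1=d_1=1$. Also $c_2=1$ by $F_4(1,2,k)$, and $c=1$ by $F_5(1,k,2)$. Put $D=x-y$ and $r=s-z$, and let primes refer to $L\setminus\{k\}$. By \eqref{eta1}, the terms of $g_1$ containing $z$ add up to at least $z\Lambda$, where
\begin{align*}
\Lambda&=3D^2-3Dz+z^2+\sum_{l\ne k}z_l\big(8y-6D-3z-3z_l+6\min\{z,z_l\}\big)+14e_2'\\
&=3\Big(D-r-\frac z2\Big)^2+\frac{z^2}4+8e_2'+\sum_{l\ne k}z_l\big(8y-6\max\{z,z_l\}\big)\ge0 .
\end{align*}
Deleting such indices one at a time, we may assume that there are none.

{\it Step 2.} Let $R=\{k:t_{111k}=-1\}$ if $x>y$, and let $R=\emptyset$ if $x\le y$. Put $N=L\setminus R$. For $k\in R$ we have $b_1=c_1=1$ by $F_1$ and $F_2(1,2,k)$, so
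\begin{equation}\label{R}
\psi_{1k}\ge-3z(x-y)^2+3z^2(x-y)-z^3.
\end{equation}
For $k\in N$ we claim that
\begin{equation}\label{N}
\psi_{1k}\ge3z(x^2-2xy-y^2)+3z^2(x+y)+d_1z^3.
\end{equation}
The difference of the two sides, divided by $3z$, is
\[
(a_1-1)x^2+(b_1-1)xz+2(c_1+1)xy+(c_2+1)y^2+(c-1)yz.
\]
If $c_1=-1$, then $a_1=1$ by $F_2$, $b_1=1$ by Step 1, and $c_2,c$ are not both $-1$ by $F_7$. So the difference is nonnegative. Now let $c_1=1$. At most one of the first two terms is nonzero, and it is at least $-2xy$, because $a_1=-1$ occurs in $N$ only when $x\le y$. The last term is at least $-2xy$ and the third is $4xy$. This proves \eqref{N}.

{\it Step 3.} Put $\rho=p_1(R)$, $\omega=y-p_1(N)$ and $A=\{k\in N:t_{1kkk}=-1\}$. We compare \eqref{gi} with the cubic
\[
K=(x-\rho-\omega)^3+2\omega^3=(x-\rho+\omega)^3-6(x-\rho)^2\omega .
\]
The part of $K$ free of the $z_k$ is $E_1$. The part involving only one $z_k$ is the right side of \eqref{R} for $k\in R$, and that of \eqref{N} with $d_1=-1$ for $k\in N$. For pairs, using \eqref{eta2} inside $R$, the excess of \eqref{gi} over $K$ is at least
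\[
\begin{cases}
20y\,z_kz_l,&k,l\in R,\\
(8y-6z_k)z_kz_l\ge0,&k\in R,\ l\in N,\\
(8y-12x)z_kz_l+\eta_{1kl},&k,l\in N.
\end{cases}
\]
For triples, the excess coefficient is $8$ if exactly two indices lie in $R$, and $20$ otherwise. Using \eqref{eta1} and $20\rho e_2(N)\ge12\rho e_2(N)$, we conclude that
\begin{equation}\label{merge}
g_1\ge\Psi_A(x-\rho,y;z_N)+20ye_2(R)+20e_3(R).
\end{equation}
If $\rho<x$, Lemma \ref{psi} finishes the proof.

Otherwise put $\xi=\rho-x\ge0$. Then $R\ne\emptyset$, so $x>y$ and $\rho>\xi+y$. By Lemma \ref{psi} and continuity, $\Psi_A(0,y;z_N)\ge0$. Also $\omega\le y$, and $\omega^2\le y^2+2e_2(N)$ by \eqref{basic}. Therefore
\begin{align*}
\Psi_A(-\xi,y;z_N)&=\Psi_A(0,y;z_N)-\xi^3-3\xi^2\omega-3\xi\omega^2+12\xi e_2(N)\\
&\ge-(\xi^3+3\xi^2y+3\xi y^2).
\end{align*}
On the other hand, \eqref{basic} gives
\[
20ye_2(R)+20e_3(R)\ge\tfrac{10}3(\rho+y)\rho(\rho-y)>\tfrac{10}3\xi(\xi+y)(\xi+2y)\ge\xi^3+3\xi^2y+3\xi y^2.
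\]
So \eqref{merge} again yields $g_1>0$.
\end{proof}

\subsection{Analytical criteria of copositivity and strict copositivity}

The four cases together give the main result.

\begin{theorem}\label{main}
Let $\T$ be an $n$-dimensional sign tensor whose free entries are at least $7/3$.
\begin{itemize}
\item[(1)] $\T$ is copositive if and only if none of $F_1,\dots,F_8$ occurs. Equivalently, all its principal subtensors of dimension at most $3$ are copositive.
\item[(2)] $\T$ is strictly copositive if and only if none of $F_1,\dots,F_8$ occurs and there is neither
\begin{itemize}
\item[(i)] a pair $i\ne j$ with $t_{iiij}=t_{ijjj}=-1$, nor
\item[(ii)] a set of four indices whose free entry is $7/3$ and whose twelve entries with exactly three distinct indices are all $-1$.
\end{itemize}
\end{itemize}
\end{theorem}
\begin{proof}
Necessity. Admissibility follows from Lemma \ref{nec}. In case (i), $F_1$ gives $t_{iijj}=1$, so the form restricts to $(w_i-w_j)^4$ and is not strictly copositive. On four indices with all $t_{iiij}=t_{iijj}=1$, the value of the form at $(1,1,1,1)$ is
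\begin{equation}\label{four}
88+12\Sigma+24\theta,
\end{equation}
where $\theta$ is the free entry and $\Sigma$ is the sum of the twelve entries in (ii). In case (ii), this formula applies by $F_7$ and $F_8$, and it gives $0$.

Sufficiency. Let $\T$ be admissible, and let $w$ minimize $\T w^4$ on the standard simplex, with minimum $\gamma$. Pass to the principal subtensor on the support of $w$. If the support has one element, then $\gamma=1$. Otherwise, the Lagrange condition and Euler's identity give $(\T w^3)_k=\gamma$ on the support. Label two largest coordinates $1$ and $2$ so that one of Theorems \ref{caseD}--\ref{caseA} applies. Then $\gamma\ge0$, which proves (1).

Suppose that $\gamma=0$ and that (i) does not occur. Theorems \ref{caseB} and \ref{caseA} leave only the equality case of Theorem \ref{caseP}. So the support consists of four equal coordinates. Any two of them may be labelled $1$ and $2$, so all $t_{iiij}=t_{iijj}=1$ on the support. Then \eqref{four} vanishes, while $\Sigma\ge-12$ and $\theta\ge7/3$. This forces (ii).
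\end{proof}

In dimension $3$ there are no free entries, and we obtain the complete classification.

\begin{corollary}\label{three}
A 4th order 3-dimensional symmetric tensor with entries $\pm1$ is copositive if and only if all $t_{iiii}=1$ and none of $F_1,\dots,F_8$ occurs. It is strictly copositive if and only if, in addition, $t_{iiij}+t_{ijjj}\ge0$ for all $i\ne j$.
\end{corollary}

Consider the 3-dimensional sign tensor whose negative entries are exactly $t_{1123}$, $t_{1223}$, $t_{1112}$ and $t_{1222}$. Since $t_{1113}=t_{2223}=1$, it meets condition (3) of \cite[Theorem 3.8]{SL}. However, it contains $F_3$, and its form equals $-15$ at $(2,2,1)$. So that condition must be supplemented by the exclusion of $F_3$.

\subsection{Sharpness of the hypothesis on the free entries}

\begin{theorem}\label{sharp}
For every $n\ge4$ and $\theta<7/3$, there is an admissible $n$-dimensional sign tensor with all free entries equal to $\theta$ which is not copositive.
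\end{theorem}
\begin{proof}
Take $t_{iiij}=t_{iijj}=1$ and $t_{iijk}=-1$ for all distinct $i,j,k$. Every forbidden pattern contains a position with two distinct indices, so this tensor is admissible. By \eqref{four}, its form equals $24\theta-56<0$ at $(1,1,1,1,0,\dots,0)$.
\end{proof}

If the free entries are also $\pm1$, no longer finite list of patterns can replace $F_1,\dots,F_8$. We show this by the method of Frankl and R\"odl \cite{FR}, using their lemma in the following form: \emph{for every $m\ge4$ and all large $q$, there is a 4-uniform hypergraph on $q$ vertices with at least $q^3$ edges, in which any $v$ vertices, $4\le v\le m$, span at most $v-3$ edges.} The edge-ordering estimate below is also theirs.

\begin{theorem}\label{nonlocal}
For every $m\ge4$ there is a 4th order symmetric tensor with all entries $\pm1$ which is not copositive, although all its principal subtensors of dimension at most $m$ are copositive.
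\end{theorem}
\begin{proof}
Take a hypergraph as above. Let $P(z)$ be the sum over its edges of the products of the four corresponding variables among $z_1,\dots,z_q$. Define $s$ and $e_3$ as before, and consider
\[
f(y,z)=(s-y)^4+8y(s^3-6e_3)-48P(z).
\]
The tensor of $(s-y)^4$ has entries $\pm1$, and the other two terms only reverse some of these signs. At $y=1$ and $z_k=1/q$ we have $f\le24/q-48/q<0$.

Now let $y\ge0$, and let $z\ge0$ have at most $m$ nonzero coordinates. If $P(z)=0$, then $f\ge0$. Otherwise scale to $s=1$ and relabel so that $z_1\ge z_2\ge\cdots$. Order the edges inside the support by their largest index. The $p$th edge has largest index at least $p+3$, so
\[
P(z)\le z_1z_2z_3(z_4+z_5+\cdots)\le\min\{z_1z_2z_3,\ 1/256\}.
\]
By the AM--GM inequality, $s^3-6e_3=\sum z_k^3+3\sum_{k\ne l}z_k^2z_l\ge21z_1z_2z_3$. Hence $f\ge0$ if $y\ge2/7$. If $y\le2/7$, then $f\ge(5/7)^4-3/16>0$.
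\end{proof}

\subsection{Applications to a general tensor}

Let $\T$ be any 4th order $n$-dimensional symmetric tensor with positive diagonal, and put
\[
\tau_{ijkl}=t_{ijkl}\,(t_{iiii}t_{jjjj}t_{kkkk}t_{llll})^{-1/4}.
\]
The scaling and comparison argument of \cite[Section 3.3]{SL} now applies in every dimension.

\begin{theorem}\label{general}
Suppose that all $\tau_{ijkl}\ge-1$, that $\tau_{ijkl}\ge7/3$ for distinct $i,j,k,l$, and that every instance of $F_1,\dots,F_8$ contains a position where $\tau\ge1$. Then $\T$ is copositive. It is strictly copositive if, moreover, the bounds $7/3$ hold strictly and $\max\{\tau_{iiij},\tau_{ijjj}\}\ge1$ for all $i\ne j$.
\end{theorem}
\begin{proof}
A positive scaling of the variables turns $\T$ into $(\tau_{ijkl})$. Replace each entry with a repeated index by $1$ if it is at least $1$, and by $-1$ otherwise. This does not increase the form on $\mathbb R^n_+$, and it produces an admissible sign tensor. Apply Theorem \ref{main}.
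\end{proof}

\subsection{Quartic inequalities in $n$ variables}

\begin{theorem}\label{ineq}
Let $\mathcal N\subseteq\{1,\dots,n\}^4$ be a set of quadruples, each with two or three distinct indices, which is closed under permuting the four places and contains no instance of $F_1,\dots,F_8$. Then, for all $w\in\mathbb R^n_+$,
\[
\Big(\sum_iw_i\Big)^4+32\sum_{i<j<k<l}w_iw_jw_kw_l\ \ge\ 2\sum_{(i,j,k,l)\in\mathcal N}w_iw_jw_kw_l .
\]
In particular, the left side is at least $24\sum_{i<j<k}w_iw_jw_k(w_i+w_j+w_k)$. For $n\ge4$, the constant $32$ in this last inequality is best possible.
\end{theorem}
\begin{proof}
The difference of the two sides is the form of the sign tensor with $-1$ exactly on $\mathcal N$ and with free entries $1+32/24=7/3$. Apply Theorem \ref{main}. The particular case, and its sharpness, come from the tensor in Theorem \ref{sharp}.
\end{proof}

\section{Conclusions}

Eight sign patterns decide the copositivity of 4th order sign tensors in every dimension, provided that the entries with four distinct indices are at least $7/3$. Two further configurations decide strict copositivity. This settles all 3-dimensional tensors with entries $\pm1$. The threshold $7/3$ is exact from dimension $4$ on, and tensors with all entries $\pm1$ admit no criterion by principal subtensors of bounded dimension.

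\end{document}
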